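\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{problem*}{Decision Problem}

\newcommand{\G}{\mathbb{G}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\Blk}{\mathrm{Blk}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Done}{\mathrm{Done}}
\newcommand{\Sink}{\mathsf{Sink}}
\newcommand{\Duel}{\mathsf{Duel}}
\newcommand{\Prize}{\mathsf{Prize}}
\newcommand{\Node}{\mathsf{Node}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Deal}{\mathsf{Deal}}
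\newcommand{\Query}{\mathsf{Query}}
\newcommand{\Ask}{\mathsf{Ask}}
\newcommand{\Judge}{\mathsf{Judge}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}

\title{One Exponential per Agent:\\ Coalition-Proof Equilibria in Concurrent Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium analysis aims to explain how the cost of reasoning about a multi-agent system grows with the system. Recent work of Rajasekaran and Vardi measures the part of this cost that is due to representation, by comparing explicit and circuit-based systems. Their lower bounds for Nash realizability already hold for two agents, which leaves open how much the interaction of further agents can contribute. This paper shows that for a classical solution concept, the coalition-proof Nash equilibrium, every agent after the fourth costs exactly one more exponential. We consider deterministic concurrent systems, pure strategies that observe all past actions, and ranked reachability goals, where the number of ranks is part of the input. For every fixed number $k\ge4$ of agents, realizability and verification are $(k-3)$-EXPTIME-complete in the explicit model and $(k-2)$-EXPTIME-complete in the circuit-based model. For three agents, realizability is NP-complete and NEXPTIME-complete respectively, and verification is complete for the complementary classes. When the number of agents is unbounded, all four problems are TOWER-complete. For $k\ge4$ we also prove unconditional bounds, tight in the number of exponentials, on the memory that equilibrium strategies need.
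\end{abstract}

\section{Introduction}\label{intro}

A system of self-interested agents is usually analyzed by asking which of its behaviors are stable. \emph{Equilibrium analysis}, or rational verification~\cite{WGH16}, turns this question into two decision problems. \emph{Realizability} asks whether a suitable equilibrium exists, and \emph{verification} asks whether a given profile of strategies is an equilibrium. Their complexity has three possible sources: the language in which goals are written, the way in which the system is represented, and the strategic interaction among the agents. Only the last is specific to multi-agent systems, and it has been the hardest to isolate.

Rajasekaran and Vardi~\cite{RV26} remove the first source by using reachability goals, and then measure the second. They show that Nash realizability is PTIME-complete when transitions are listed in a full table (the \emph{explicit} model) and EXPTIME-complete when transitions are computed by a circuit (the \emph{circuit-based} model). They also identify a \emph{model gap}: lower bounds that use many agents are usually proved for restricted systems with small tables, and may fail for full tables. Their own two realizability lower bounds need only two agents. Once the representation is fixed, therefore, further agents do not change the complexity class of Nash realizability.

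This raises a basic question. With simple goals, perfect information and a fixed representation, can one more agent make equilibrium analysis provably harder? The well-studied concepts have elementary upper bounds that hold for any number of agents. For example, constrained existence of subgame-perfect equilibria in turn-based quantitative reachability games is in PSPACE~\cite{BBG20}, and the problems about the core studied in~\cite{GKK23} stay within 3-EXPTIME even for temporal-logic goals.

We answer the question with the \emph{coalition-proof Nash equilibrium} (CPNE) of Bernheim, Peleg and Whinston~\cite{BPW87}. This is the standard model of agents who can talk before they play but cannot sign contracts. A group may deviate together, but the deviation counts only if no subgroup would credibly deviate from it in turn. The concept is mentioned in~\cite{GKK23}, but we know of no published analysis of its complexity in concurrent systems.

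We keep the deterministic systems and the pure, action-observing strategies of~\cite{RV26}, and make one change. Each agent \emph{ranks} the states, and its payoff is the highest rank visited. The number of ranks is part of the input, and circuits output ranks in binary. In this setting, the CPNE problems are complete for the following classes.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{Explicit} & \multicolumn{2}{c}{Circuit-based}\\
Agents & Realizability & Verification & Realizability & Verification\\
\midrule
$k=3$ & NP & coNP & NEXPTIME & coNEXPTIME\\
fixed $k\ge4$ & \multicolumn{2}{c}{$(k-3)$-EXPTIME} & \multicolumn{2}{c}{$(k-2)$-EXPTIME}\\
$k$ in the input & \multicolumn{2}{c}{TOWER} & \multicolumn{2}{c}{TOWER}\\
\bottomrule
\end{tabular}
\end{center}

The reductions take polynomial time in the first two rows and elementary time in the last. By the time hierarchy theorem, for every $k\ge4$ the problems for $k+1$ agents are strictly harder than those for $k$ agents. In the same range, replacing tables by circuits costs exactly as much as adding one agent. Every lower bound is proved in the same model as the matching upper bound.

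Several earlier lines of work are close to ours. Towers that grow with the number of players are familiar from games of \emph{imperfect} information~\cite{PR79,PR90}, whereas our agents observe everything. Towers also arise in Strategy Logic~\cite{MMPV14} and in quantified temporal logics~\cite{SVW87,LM14}, where their height is set by the quantifiers of a formula. Since coalition-proofness can be written in monadic second-order logic, its decidability in our setting already follows from Rabin's theorem~\cite{Rab69}. The difficulty lies in the exact bounds, because a solution concept offers no formula into which a reduction can write a computation. We borrow the nested counters of Stockmeyer~\cite{Sto74} and the idea of storing a quantified labelling in the strategy of an agent~\cite{LM15}. Three ingredients are new. The absence of a credible deviation by \emph{two} agents can be checked by an automaton with polynomially many states. A deviation by \emph{three} agents can test a labelled tree against a list of local constraints. Finally, payoffs can force all larger deviations into a single nested chain, in which each agent acts as one quantifier.

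Sections~\ref{models} and~\ref{strategies} define the models and the decision problems. Sections~\ref{realizability} and~\ref{verification} give the bounds for realizability and verification, each followed by a discussion. Those sections rest on three lemmas, whose proofs are collected in Section~\ref{details} so that the results can be read first.

\section{The Explicit and Circuit-Based Models}\label{models}

We write $[i]=\{1,\ldots,i\}$, $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME consists of the problems decidable in time $\exp_j(\poly(n))$. The class TOWER consists of those decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$, and completeness for it is under elementary reductions~\cite{Sch16}.

\begin{defi}[Explicit System]
An \emph{explicit system} is a tuple $\G=\langle V,v_0,\Omega,A,r,\tau\rangle$, where
{\bf (1)} $V$ is a finite set of states and $v_0\in V$ is initial.
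{\bf (2)} $\Omega=[k]$ is the set of agents.
{\bf (3)} $A_i$ is the finite action set of Agent $i$, with $|A_i|\ge2$. The elements of $D=A_1\times\cdots\times A_k$ are \emph{decisions}.
{\bf (4)} $r_i:V\to\{0,\ldots,L\}$ is the \emph{rank function} of Agent $i$, with values written in unary.
{\bf (5)} $\tau:V\times D\to V$ is the transition function, listed in a table of $|V|\cdot|D|$ rows.
\end{defi}

A \emph{history} $h\in D^*$ or a \emph{play} $\rho\in D^\omega$ determines a sequence of states that starts at $v_0$. Let $\best_i(h)$ and $\pay_i(\rho)$ be the highest value of $r_i$ on that sequence. We call $\pay_i(\rho)$ the \emph{payoff} of Agent $i$. Only the order of the ranks matters, so unary notation loses nothing in this model.

\paragraph{The Use of Ranked Goals}
For $L=1$ these are the reachability goals of~\cite{RV26}. In that case a profitable deviation gives every deviator its best payoff, so no subgroup can improve on it. Coalition-proofness then collapses to Aumann's strong equilibrium~\cite{Aum59}. Ranks are a simple way to keep the two concepts apart.

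Ranks alone do not make the Nash problem harder for a fixed number of agents. One can record the vector $\best(h)$ in the state and try each payoff vector $t$. Giving Agent $i$ the goal $\best_i>t_i$, and a passive extra agent the goal $\best=t$, produces an instance of the problem of~\cite{RV26} in which only the extra agent is to win.

\begin{defi}[Circuit-Based System]
A \emph{circuit-based system} has the same components. Its states and actions are the valuations of given sets of Boolean variables, and $\tau$ and the $r_i$ are computed by combinational circuits. Ranks are output in binary.
\end{defi}

\section{Strategies, Equilibria and Decision Problems}\label{strategies}

A \emph{strategy} of Agent $i$ is a function $\pi_i:D^*\to A_i$. A \emph{profile} $\pi=\langle\pi_1,\ldots,\pi_k\rangle$ is thus a function $D^*\to D$. It generates a single play, whose payoff vector we denote by $\pay(\pi)$. As in~\cite{RV26}, a strategy in the input is a finite-state transducer that reads decisions and outputs actions. It is given by tables in the explicit model and by circuits in the circuit-based model.

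\begin{obs}\label{unfold}
Evaluating all circuits on all inputs turns a circuit-based system and its transducers into equivalent explicit ones in exponential time.
\end{obs}

A \emph{coalition} is a nonempty set $C\subseteq\Omega$. A \emph{$C$-deviation} from $\pi$ is a profile in which all agents outside $C$ have the same strategies as in $\pi$.

\begin{defi}[Coalition-Proof Nash Equilibrium~\cite{BPW87}]\label{cpne}
By induction on $|C|$:
{\bf (1)} a profile is \emph{self-enforcing for $C$} if no coalition $C'\subsetneq C$ blocks it;
{\bf (2)} $C$ \emph{blocks} $\pi$ if some $C$-deviation $\pi'$ from $\pi$ is self-enforcing for $C$ and has $\pay_i(\pi')>\pay_i(\pi)$ for all $i\in C$.
A profile is a \emph{CPNE} if no coalition blocks it.
\end{defi}

This is the recursion of~\cite{BPW87}, written in terms of full profiles. The strategies of $C$ are coalition-proof in the game left by the other agents exactly when no coalition contained in $C$ blocks. A single agent blocks exactly when it has a profitable deviation, so every CPNE is a Nash equilibrium.

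\begin{problem*}[Realizability]\ \\
{\bf Input:} A system $\G$ and a vector $t\in\mathbb{N}^k$.\\
{\bf Output:} {\bf YES} iff $\G$ has a CPNE $\pi$ with $\pay(\pi)\ge t$ in every coordinate.
\end{problem*}

\begin{problem*}[Verification]\ \\
{\bf Input:} A system $\G$ and a profile $\pi$ given by transducers.\\
{\bf Output:} {\bf YES} iff $\pi$ is a CPNE of $\G$.
\end{problem*}

\begin{obs}\label{maximal}
A CPNE with payoff at least $t$ exists iff some profile with payoff at least $t$ is self-enforcing for $\Omega$.
\end{obs}

Indeed, among such profiles, one with the largest sum of payoffs is not blocked by $\Omega$.

\subsection{Coalitions of Two Agents}

Both our upper and our lower bounds use a description of what two agents can agree on. It is the usual characterization of Nash outcomes by punishments; see, e.g.,~\cite{UW11,RV26}.

Fix a profile $\pi$. A history or play is \emph{$C$-consistent} if the agents outside $C$ follow $\pi$ along it. Let $C$ have two members, named $1$ and $2$ here. For a $C$-consistent $h$, let $h[a_1,a_2]$ be its $C$-consistent extension by one decision in which they play $a_1$ and $a_2$.

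Let $\val_i(h)$ be the highest payoff that Agent $i$ can force from $h$ if its partner must reveal its action first in every round. Ranks visited during $h$ count. For each threshold this is a turn-based reachability game, and so it is determined. Hence the partner has an ordinary strategy that holds Agent $i$ to $\val_i(h)$, while Agent $i$ can obtain at least $\val_i(h)$ against any given strategy of the partner. Moreover,
\begin{equation}\label{minmax}
\val_1(h)=\min_{a_2}\max_{a_1}\val_1(h[a_1,a_2]),
\end{equation}
and symmetrically for Agent $2$. The \emph{temptation} of Agent $1$ at the step from $h$ to $h[a_1,a_2]$ is $\max_{a\ne a_1}\val_1(h[a,a_2])$. That of Agent $2$ is defined symmetrically. A $C$-consistent play $\rho$ is \emph{stable} if, for both $i\in C$, every temptation of Agent $i$ along $\rho$ is at most $\pay_i(\rho)$.

\begin{lem}\label{stable}
Let $|C|=2$. A $C$-consistent play is generated by a $C$-deviation that is self-enforcing for $C$ iff it is stable.
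\end{lem}

\begin{proof}
If a temptation exceeds the payoff of an agent, that agent gains by taking it and then responding to its partner's strategy. Conversely, let both agents follow a stable play. If one of them leaves it alone, producing a history $h$, the other holds it to its value at $h$. Then neither agent gains alone.
\end{proof}

\section{The Complexity of Realizability}\label{realizability}

\subsection{The Explicit Model}

\subsubsection{Upper Bound}\label{explicitupper}

A profile is a labelled tree, and Definition~\ref{cpne} alternates projection and complementation on sets of such trees. Each complementation of a tree automaton costs one exponential. For coalitions of one or two agents, however, we can recognize the complement directly with polynomially many states. The first exponential is thus paid when a coalition of four must rule out deviations by three. Section~\ref{automata} proves the following.

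\begin{lem}\label{completion}
Fix $k\ge3$. Consider an input of size $N$ that consists of an explicit system, a coalition $C$, transducers for the agents outside $C$, and a vector $t$. We ask whether the transducers can be completed to a profile that has payoff $t$ and is self-enforcing for $C$. This problem is in NP if $k=3$, and in $(k-3)$-EXPTIME if $k\ge4$. If a completion exists, then one exists whose transducers have $\exp_{k-3}(\poly(N))$ states.
\end{lem}

For fixed $k$ there are polynomially many payoff vectors. By Observation~\ref{maximal}, the case $C=\Omega$ gives the same upper bounds for realizability.

\subsubsection{Lower Bound}\label{explicitlower}

We reduce from a problem about labellings of the infinite binary tree $\{0,1\}^*$. The root has a \emph{type} of its own. The type of any other node consists of its last letter and the parity of its depth. A node and its child thus always have different types.

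Let $X_1,\ldots,X_q$ be disjoint nonempty sets of Boolean variables, called \emph{blocks}, with union $X$. A \emph{labelling} of a set of variables gives them truth values at every node. A \emph{pattern} is a tuple $\langle\alpha,\lambda,\alpha',\kappa\rangle$. Here $\alpha\ne\alpha'$ are types, called the parent type and the child type, $\lambda$ is a literal, and $\kappa$ is a conjunction of three literals, not necessarily distinct. The pattern \emph{occurs} in a labelling of $X$ if some node of type $\alpha$ satisfies $\lambda$ and has a child of type $\alpha'$ that satisfies $\kappa$. Given a set of patterns, put
\[
\Phi_0=\text{``one of the patterns occurs''},\qquad \Phi_j=\exists X_j\,\neg\Phi_{j-1},
\]
where $\exists X_j$ ranges over labellings of $X_j$.

\begin{problem*}[Quantified Patterns, $\QP_q$]
Given $X_1,\ldots,X_q$ and a list of patterns, is $\Phi_q$ true? In the \emph{succinct} version, $X_j=\{j\}\times\{0,1\}^n$, and the set of patterns is given by a circuit that recognizes their binary codes.
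\end{problem*}

\begin{lem}\label{qphard}
For every $q\ge1$, $\QP_q$ is $q$-EXPTIME-hard and succinct $\QP_q$ is $(q+1)$-EXPTIME-hard.
\end{lem}

This is a variant of the known lower bounds for quantified temporal logics~\cite{SVW87,LM14}. We prove it in Section~\ref{qpsection}, because we need both the very restricted form of $\Phi_0$ and the succinct version. The main construction of the paper is the following reduction, proved in Sections~\ref{construction}--\ref{three}.

\begin{lem}\label{reduction}
Fix $k\ge3$. From an instance of $\QP_{k-3}$, or of SAT if $k=3$, one can compute in polynomial time two explicit $k$-agent systems $\G$ and $\G^+$ and a profile $\pi^0$ of constant strategies such that the following are equivalent:
{\bf (1)} the instance is positive;
{\bf (2)} $\G^+$ has a CPNE;
{\bf (3)} $\pi^0$ is not a CPNE of $\G$.
From a succinct instance one can compute circuit-based systems with the same property in polynomial time.
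\end{lem}

The strategy of Agent $j+3$ stores a labelling of $X_j$. Payoffs are arranged so that, for $i\ge4$, an agreement of the coalition $[i]$ can be blocked only by $[i-1]$. At each step down this chain one agent is left behind, which freezes its labelling. The last three agents can deviate credibly when the frozen labellings contain a pattern. The three lemmas together give the following.

\begin{thm}\label{explicitreal}
For the explicit model, CPNE realizability is NP-complete for three agents and $(k-3)$-EXPTIME-complete for every fixed number $k\ge4$ of agents. Hardness holds already for $t=0$.
\end{thm}

\subsection{The Circuit-Based Model}

\subsubsection{Upper Bound}

We unfold the system by Observation~\ref{unfold} and apply Theorem~\ref{explicitreal}. This adds one exponential.

\subsubsection{Lower Bound}

We use the succinct parts of Lemmas~\ref{qphard} and~\ref{reduction}. For $k=3$ we use the NEXPTIME-hardness of succinct SAT~\cite{PY86}, in which a circuit decides whether a given literal belongs to a given clause.

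\begin{thm}\label{circuitreal}
For the circuit-based model, CPNE realizability is NEXPTIME-complete for three agents and $(k-2)$-EXPTIME-complete for every fixed number $k\ge4$ of agents. Hardness holds already for $t=0$.
\end{thm}

\subsection{Discussion}\label{realdiscussion}

For $k\ge4$, Theorems~\ref{explicitreal} and~\ref{circuitreal} also hold if the payoff is prescribed exactly, as it is in~\cite{RV26}. The reason is that Lemma~\ref{completion} lists all payoffs of self-enforcing profiles, and all equilibria of $\G^+$ will have the same known payoff.

The reductions also tolerate the padding that~\cite{RV26} uses to detect a model gap. Add agents whose ranks are constant and whose actions are ignored by $\tau$. They belong to no blocking coalition, so their strategies never change, and on the histories consistent with them we recover the original system. A polynomial-time reduction can add logarithmically many such agents to a table, and polynomially many to a circuit.

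The tower appears in the equilibria themselves, and not only in the time needed to find them. Section~\ref{last} proves the following.

\begin{thm}\label{memory}
Fix $k\ge4$. If an explicit $k$-agent system of size $N$ has a CPNE, then it has one whose transducers have $\exp_{k-3}(\poly(N))$ states. Conversely, for every $n$ there is an explicit $k$-agent system of size $\poly(n)$ that has a CPNE, and in which Agent $k$ needs at least $\exp_{k-3}(n)$ transducer states in every CPNE. For circuit-based systems, both statements hold with $k-2$ in place of $k-3$.
\end{thm}

In particular, there are circuit-based systems with four agents in which every CPNE needs a circuit-based transducer with exponentially many state variables. This requires no complexity-theoretic assumption.

\section{The Complexity of Verification}\label{verification}

\subsection{The Explicit Model}

\subsubsection{Upper Bound}

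For fixed $k$, the product of the system with the input transducers has polynomial size, so we can compute $\pay(\pi)$. The profile fails to be a CPNE iff the answer in Lemma~\ref{completion} is positive for some coalition $C$ and some vector $t$ with $t_i>\pay_i(\pi)$ for all $i\in C$. There are polynomially many such pairs.

\subsubsection{Lower Bound}

Part (3) of Lemma~\ref{reduction} reduces the complement of SAT, or of $\QP_{k-3}$, to verification. Deterministic time classes are closed under complement, so we obtain the following.

\begin{thm}\label{explicitver}
For the explicit model, CPNE verification is coNP-complete for three agents and $(k-3)$-EXPTIME-complete for every fixed number $k\ge4$ of agents. Hardness holds already for one-state transducers.
\end{thm}

\subsection{The Circuit-Based Model}

The upper bound follows from Observation~\ref{unfold} and Theorem~\ref{explicitver}. The lower bound follows from the succinct part of Lemma~\ref{reduction}.

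\begin{thm}\label{circuitver}
For the circuit-based model, CPNE verification is coNEXPTIME-complete for three agents and $(k-2)$-EXPTIME-complete for every fixed number $k\ge4$ of agents. Hardness holds already for constant strategies.
\end{thm}

\subsection{Discussion}\label{verdiscussion}

Nash verification is in PSPACE in both models, and the hardness proofs in~\cite{RV26} hide a computation in the play of the given profile. Here the given play reaches a sink after one step. All of the difficulty lies in deciding which deviations are credible.

When the number of agents is not fixed, this difficulty outweighs the choice of representation. The proof is again in Section~\ref{last}.

\begin{thm}\label{tower}
If the number of agents is part of the input, CPNE realizability and verification are TOWER-complete in both models.
\end{thm}

\section{Details, Constructions, and Proofs}\label{details}

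We first prove the upper bound, then the hardness of quantified patterns, and then the reduction from patterns to equilibria.

\subsection{Automata for Self-Enforcing Profiles}\label{automata}

Here we prove Lemma~\ref{completion} from Section~\ref{explicitupper}. The number $k$ is fixed, and $|D|,L\le N$.

A profile is a tree with directions $D$ and labels in $D$. A nondeterministic tree automaton has states $Q$, initial states $I$, transitions $\Delta\subseteq Q\times D\times Q^D$, and $\ell\ge1$ Streett pairs $(E,F)$. A run is accepting if, for each pair, every branch that visits $E$ infinitely often also visits $F$ infinitely often. A pair with $E=Q$ is a \emph{B\"uchi condition}. We use three standard facts.

\begin{itemize}
\item[(F1)] Streett games, also on infinite graphs, are determined. If the opponent of the Streett player wins, it wins with a positional strategy~\cite{Zie98}.
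\item[(F2)] A nondeterministic Streett word automaton with $n$ states and $\ell$ pairs can be turned into a deterministic parity automaton with $2^{\poly(n,\ell)}$ states and $O(n\ell)$ priorities, in time $2^{\poly(n,\ell)}$ per letter of the alphabet~\cite{Pit07}.
\item[(F3)] A Streett game with $n$ vertices and $\ell$ pairs can be solved in time $(n\ell)^{O(\ell)}$. If the Streett player wins, it wins with $2^{\poly(\ell)}$ memory states~\cite{PP06}.
\end{itemize}

An automaton has \emph{level $0$} if it has $\poly(N)$ states, its acceptance consists of a constant number of B\"uchi conditions, and membership in $\Delta$ can be tested in polynomial time. It has \emph{level $j\ge1$} if it has $\exp_j(\poly(N))$ states and $\exp_{j-1}(\poly(N))$ pairs, and can be written down in time $\exp_j(\poly(N))$. Since $|D|\le N$, this time suffices to list $Q\times D\times Q^D$. An automaton of level $j$ also has level $j+1$.

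\begin{lem}\label{closure}
{\bf (1)} Each level is preserved by intersections of constantly many automata, by unions of polynomially many, and by existential quantification over the strategies of a coalition.
{\bf (2)} The complement of a language of level $j$ has level $j+1$.
{\bf (3)} Nonemptiness is in NP at level $0$ and is decidable in time $\exp_j(\poly(N))$ at level $j\ge1$. A nonempty automaton of level $j$ accepts a profile computed with $\exp_j(\poly(N))$ states.
\end{lem}

\begin{proof}
(1) For an intersection, take the product and keep all pairs. For a union, take the disjoint union and merge the pairs index by index, repeating pairs to equalize their number. This is correct because a run stays in one component. For quantification, let each transition guess new actions of the coalition in the label.

(2) We use the usual complementation, arranged to handle the large number of directions. In the acceptance game on a tree $\pi$, one player picks transitions and its opponent picks directions. We claim that $\pi$ is rejected iff there are relations $R_{h,d}\subseteq Q\times Q$, for $h\in D^*$ and $d\in D$, such that:
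\begin{itemize}
\item[(a)] for every $h$ and every transition $(s,\pi(h),(s_d)_{d\in D})$, some $d$ has $(s,s_d)\in R_{h,d}$;
\item[(b)] on no branch is there an accepting sequence of states that starts in $I$ and follows the relations.
\end{itemize}
Such relations give the opponent a winning strategy. Conversely, if $\pi$ is rejected, take a positional winning strategy of the opponent by (F1). Put $(s,s_d)$ in $R_{h,d}$ whenever this strategy answers a transition $(s,\pi(h),(s_{d'})_{d'})$ at $h$ by $d$. Then (a) holds. Every sequence of states from $I$ that follows the relations comes from a play of this strategy, so (b) holds.

The failure of (b) on a branch is recognized by a word automaton with states $Q$, the same pairs, and alphabet $2^{Q\times Q}$. Determinize it by (F2), complement the parity condition, and write that condition as Streett pairs. The new tree automaton runs the result on all branches, and each of its transitions guesses relations that satisfy (a). There are $2^{|Q|^2|D|}$ guesses to enumerate, so it has level $j+1$.

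(3) For $j\ge1$, apply (F3) to the nonemptiness game, which has $|Q|+|\Delta|$ vertices. The time is $\exp_j(\poly(N))$, and a winning strategy gives a transducer with $|Q|\cdot2^{\poly(\ell)}$ states. At level $0$, first combine the B\"uchi conditions into one by a counter. B\"uchi games are won positionally. It therefore suffices to guess a set of states that meets $I$, together with one transition for each of them that stays in the set, and to check that every cycle contains an accepting state.
\end{proof}

For $t\in\{0,\ldots,L\}^k$, let $P^t$ be the set of profiles with payoff $t$. It has level $0$, since an automaton can track the state and the vector $\best$ along the generated play. Let $\SE^t_C$ be the set of profiles in $P^t$ that are self-enforcing for $C$. Let $\Blk^t_C$ be the set of profiles that have a $C$-deviation in $\SE^{t'}_C$ for some $t'$ with $t'_i>t_i$ for all $i\in C$. Then
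\begin{equation}\label{recursion}
\SE^t_C=P^t\cap\bigcap_{\emptyset\ne C'\subsetneq C}\overline{\Blk^t_{C'}}.
\end{equation}

\begin{lem}\label{pairs}
If $|C|\le2$, then the complement $\overline{\Blk^t_C}$ has level $0$.
\end{lem}

\begin{proof}
The automaton accepts every branch that leaves the $C$-consistent histories. At a $C$-consistent history $h$ it stores the current state and $\best(h)$. For $C=\{i\}$ it simply checks that $\best_i(h)\le t_i$ throughout.

Let $C=\{1,2\}$. By Lemma~\ref{stable}, we must check that no stable play gives both agents more than $t$. For each $i\in C$ the automaton guesses at $h$ a number $g_i(h)\in\{0,\ldots,L\}$ and whether $h$ is \emph{$i$-flagged}. It also stores a threshold $\theta_i(h)$. This is the maximum of $t_i+1$ and of the temptations of Agent $i$ along $h$, computed with $g_i$ in place of $\val_i$. A transition sees the guesses at all children, so it can update $\theta_i$. The automaton requires the following.
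\begin{itemize}
\item[(a)] If $g_i(h)>\best_i(h)$, then for every action of its partner, Agent $i$ has an action that leads to an $i$-flagged child $h'$ with $g_i(h')\ge g_i(h)$.
\item[(b)] For each $i$, every $C$-consistent branch has infinitely many nodes that are not $i$-flagged.
\item[(c)] Every $C$-consistent branch has infinitely many nodes with $\best_1<\theta_1$ or $\best_2<\theta_2$.
\end{itemize}
This automaton has level $0$. On a branch $\rho$, both $\best_i$ and $\theta_i$ are eventually constant. So (c) says that, for some $i$, either $\pay_i(\rho)\le t_i$ or some temptation computed with $g_i$ exceeds $\pay_i(\rho)$.

Suppose that there is an accepting run. From any $h$, Agent $i$ can use the responses in (a) for as long as $g_i>\best_i$. By (b) this ends, and at that point $\best_i\ge g_i(h)$. Hence $g_i\le\val_i$. The true temptations are thus at least the guessed ones, and by (c) no stable play gives both agents more than $t$.

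Conversely, suppose that there is no such play. Take $g_i=\val_i$, so that (c) holds. If $\val_i(h)>\best_i(h)$, let $n_i(h)$ be the least number of rounds in which Agent $i$ can force $\best_i\ge\val_i(h)$. It is finite by K\H{o}nig's lemma. For each action of the partner, flag a corresponding child from which Agent $i$ can force $\best_i\ge\val_i(h)$ in fewer rounds. Flag no other nodes. Then (a) holds. On a branch that is eventually always $i$-flagged, $\val_i$ would be eventually nondecreasing, and hence eventually constant. From then on $n_i$ would decrease forever. So (b) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{completion}]
We claim that $\SE_C^t$ and $\Blk^t_C$ have level $\max(0,|C|-3)$. By Lemma~\ref{closure}(1), it suffices to show this for $\SE^t_C$. For $|C|\le3$ it follows from~\eqref{recursion} and Lemma~\ref{pairs}. For larger $C$ it follows from~\eqref{recursion} by induction, since each complement there has level $|C|-3$ by Lemma~\ref{closure}(2).

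The profiles that agree with the given transducers outside $C$ form a language of level $0$. Intersect it with $\SE_C^t$ and apply Lemma~\ref{closure}(3).
\end{proof}

\subsection{Hardness of Quantified Patterns}\label{qpsection}

Here we prove Lemma~\ref{qphard} from Section~\ref{explicitlower}. Let $M$ be a fixed alternating Turing machine whose computations all halt, let $x$ be its input, and let $w\ge|x|+2$. Put
\[
T_0=w,\qquad T_1=2^w,\qquad T_{j+1}=T_j\cdot2^{T_j}\quad(j\ge1),\qquad T=T_{q-1}\ge\exp_{q-1}(w).
\]
Suppose that $M$ uses fewer than $T$ cells. We build an instance of $\QP_q$ that is positive iff $M$ accepts $x$. It can be listed in time $\poly(w)$, and described by a circuit in time $\poly(|x|,\log w)$. Alternating space $s$ equals deterministic time $2^{O(s)}$~\cite{CKS81}. The choices $w=\poly(|x|)$ and $w=2^{\poly(|x|)}$ therefore give the two parts of the lemma.

We view $M$ as a game on configurations, which are words of length $T-1$ over an alphabet $\Gamma$, bordered by $\#$. The initial configuration is a word $\hat x$ of length at most $|x|+1$ followed by blanks. In each round the existential player picks a bit $e$, and then the universal player picks a bit $b$. Each cell is then updated by a fixed function $f$ of $e$, $b$, the cell and its two neighbors. In every play exactly one of the symbols $\acc,\rej\in\Gamma$ eventually appears, and $M$ accepts iff the existential player can force $\acc$.

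\paragraph{Local tests.}
A \emph{local test} is a condition on the valuations at a node and its two children, which may also ask whether the node is the root. It involves $\poly(w)$ variables and is decided in time $\poly(w)$ by a fixed machine that is also given $x$ and $w$. We claim that the statement ``for some labelling of $X_1$, the test holds at every node'' can be put in the form $\Phi_1$ by enlarging $X_1$.

A pattern can ignore $\lambda$ or $\kappa$ if we list it with both literals of some variable. Patterns can thus force a variable to be true exactly at the root. They can also force a variable at a node to equal another variable at its left child, or at its right child. So we add variables that give each node a root flag and copies of the valuations of its children. With further variables, the Cook--Levin construction turns the test into a 3-CNF formula on the valuation of a single node. Finally, we copy that valuation to both children and forbid there the negation of each clause.

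This uses $\poly(w)$ patterns. As in the hardness proof for succinct SAT, the regularity of the tableau lets us decide from the binary names of the variables, in time $\poly(|x|,\log w)$, whether a tuple is one of them.

This settles $q=1$. Each node carries a configuration and a bit $e$. The test says that the root carries the initial configuration, that $\rej$ is absent, and that child $b$ carries the successor under $(e,b)$. From now on let $q\ge2$.

\paragraph{Measuring distances.}
We first work in a \emph{finite tree}, that is, a finite nonempty prefix-closed set $S\subseteq\{0,1\}^*$. A property of labelled finite trees is \emph{simple} if it is recognized by a deterministic bottom-up automaton whose states have $\poly(w)$ bits, and whose transitions and final states are computable in time $\poly(w)$ from $x$ and $w$. Simple properties are closed under Boolean operations, and they include every fixed monadic second-order property~\cite{TW68}.

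Let $\Sigma_j$ consist of the properties $\exists Y_j\neg\exists Y_{j-1}\cdots\neg\exists Y_1\,\Psi$ with $\Psi$ simple. By the prenex rules, $\Sigma_j$ is closed under $\wedge$, $\vee$ and $\exists$, and both its members and their negations lie in $\Sigma_{j+1}$. We quantify over nodes by means of labellings that mark exactly one node.

Let $\Dist_j(u,z)$ say that $z$ is a descendant of $u$ at distance $T_j$. We claim that $\Dist_j\in\Sigma_j$ for $j\ge1$. The property $\Dist_1$ is simple, since an automaton can count upward from $z$ with $O(w)$ bits.

For $\Dist_{j+1}$ we use Stockmeyer's counters~\cite{Sto74}. We say that $z$ is a proper descendant of $u$, and that some nodes of the path from $u$ to $z$, including both ends, can be marked, and all of its nodes given bits, subject to three conditions. In them, a \emph{segment} runs from a marked node up to, but not including, the next marked node.
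\begin{itemize}
\item[(i)] The first segment is all zeros. The last segment, and no other, is all ones.
\item[(ii)] Some $z'$ on the path satisfies $\Dist_j(u,z')$.
\item[(iii)] Whenever $u',z'$ on the path satisfy $\Dist_j(u',z')$, the interval $(u',z']$ contains exactly one marked node, and $u'$ is marked iff $z'$ is. Moreover, if $z'\ne z$, then the bits of $u'$ and $z'$ differ iff all bits before $u'$ in its segment are ones.
\end{itemize}
By (ii) and (iii), the marked nodes are those whose distance from $u$ is a multiple of $T_j$. Each segment is then the binary successor of the previous one, with the least significant bit first. By (i) there are $2^{T_j}$ segments. The conditions are thus satisfiable iff the distance is $T_{j+1}$. Condition (i) is simple, (ii) is in $\Sigma_j$, and (iii) is the negation of a property in $\Sigma_j$. This proves the claim.

\paragraph{Encoding a strategy.}
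Let $c$ label the tree with letters from $\Gamma\cup\{\#_0,\#_1\}$, written in binary. Nodes labelled $\#_0$ or $\#_1$ are \emph{separators}. A node is \emph{relevant} if the path to it turns right only at separators other than the root. We intend each relevant branch to list the configurations of a play, each preceded by a separator. A separator $\#_e$ other than the root gives the bit $e$ of the next round, and the direction taken from it gives the bit $b$. Let $\Err(S)$ say that $S$ contains one of the following.
\begin{itemize}
\item[(E1)] A root that is not a separator, or a relevant node labelled $\rej$.
\item[(E2)] A node $0^n$ such that the word on $0^1,\ldots,0^n$ has no separator and is not a prefix of $\hat x$ followed by blanks.
\item[(E3)] Relevant nodes $u,z$ with $\Dist_{q-1}(u,z)$ that violate the following rule. The interval $(u,z]$ contains exactly one separator, and $u$ is a separator iff $z$ is. If neither is, then $c(z)$ is obtained by $f$ from the bits $e,b$ at that separator and the letters of $u$ and its two neighbors on the path from the root to $z$.
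\end{itemize}
For (E2), an automaton need only remember the topmost $|x|+1$ letters read so far, and whether the others were blank. Hence $\Err\in\Sigma_{q-1}$.

Suppose that $\Err(S)$ fails and $S$ has a relevant node of depth $T$. By (E1) and (E3), that node is the first separator after the root, so it is $0^T$. By (E2), the path to it spells the initial configuration. By (E3) and induction on depth, every relevant path of $S$ then spells a prefix of a play. Both directions are relevant at every separator other than the root, so $c$ describes a strategy of the existential player within $S$. Conversely, a winning strategy gives a labelling without errors. Therefore
\begin{equation}\label{oddform}
M\text{ accepts }x\iff\exists c\ \neg\exists\text{ finite }S:\ \Err(S).
\end{equation}

Let $\Done(S)\in\Sigma_{q-1}$ say two things. First, $S$ has a relevant node at distance $T$ from the root. Second, if a relevant node of $S$ has no $\acc$ on the path up to and including it, then all its relevant children are in $S$. Under a winning strategy $\acc$ appears at bounded depth, by K\H{o}nig's lemma. Conversely, if a finite $S$ is error-free and satisfies $\Done$, then every play of the described strategy shows $\acc$ before it leaves $S$. Therefore also
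\begin{equation}\label{evenform}
M\text{ accepts }x\iff\exists c\ \exists\text{ finite }S:\ \Done(S)\wedge\neg\Err(S).
\end{equation}

\paragraph{Removing finiteness.}
We use~\eqref{oddform} if $q$ is odd and~\eqref{evenform} if $q$ is even. Either way we get a sentence $\exists X_q\neg\exists X_{q-1}\cdots\neg\exists X_1\,\Psi$, where $\Psi$ is a simple property evaluated in $S$. The labelling $c$ belongs to $X_q$, and $S$ is chosen in a block with an \emph{even} index $j_0\in\{q-1,q\}$.

Represent $S$ by a variable of $X_{j_0}$: a node is in $S$ if the variable holds at all nodes of the path to it, the root excepted. Now $S$ may be infinite. Replace $\exists X_1\Psi$ by ``$S$ is infinite, or $\exists X_1\Psi$''. After enlarging $X_1$, this is expressed by a local test. The new variables record membership in $S$ and one of two certificates, selected by a bit that is constant over the tree. The first is a subset of $S$ that contains the root and contains a child of each of its members. The second is a run of the automaton for $\Psi$ on $S$ that accepts at the root. The first certificate exists iff $S$ is infinite. For finite $S$, the second exists iff $\Psi$ holds.

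We have obtained an instance of $\QP_q$. If $X_{j_0}$ describes an infinite $S$, then $\Phi_1$ holds whatever the other labellings are. Since $j_0-1$ is odd, $\Phi_{j_0-1}$ holds as well. Such a labelling is therefore never a witness for $\Phi_{j_0}=\exists X_{j_0}\neg\Phi_{j_0-1}$. So $\Phi_q$ is equivalent to the sentence with finite $S$, which proves Lemma~\ref{qphard}.\qed

\subsection{Construction of $\G$ and $\G^+$}\label{construction}

This and the next two subsections prove Lemma~\ref{reduction} for $k\ge4$. Let $q=k-3$. Agents $1$, $2$ and $3$ are the \emph{testers}, and Agent $j+3$ owns the block $X_j$. We call Agent $j+3$ a \emph{prosecutor} if $j\ge0$ is even, and a \emph{defender} if $j$ is odd.

Identify the patterns with distinct numbers in $[m]$, using their codes in the succinct case. Put
\[
t_1(p)=k+p,\qquad t_2(p)=k+m+1-p,\qquad H=k+m+1,\qquad B=3H.
\]
Then $k<t_i(p)<H$. The pairs $(t_1(p),t_2(p))$ are distinct and have the same sum, so no two of them are comparable. No rank will exceed $B$, and only absorbing states, or \emph{sinks}, will have nonzero ranks. Let $\Sink(a,b,c)$ give ranks $a,b,c$ to the testers and $0$ to all other agents. We call $\Sink(0,0,0)$ the \emph{zero sink}.

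\paragraph{The initial state.}
At $v_0$ every agent announces a number in $\{0,\ldots,k\}$. Actions that are not announcements count as $0$. For $3\le i\le k$, let $d^i$ be the decision in which each Agent $j$ announces $\max(i,j)$.
\begin{itemize}
\item For $i\ge4$, the decision $d^i$ leads to a sink $Z_i$. There Agent $i$ has rank $B$, the agents below $i$ have rank $k+1-i$, and the agents above $i$ have rank $0$.
\item The decision $d^3$ enters the \emph{test}, at the state $\Node_\alpha$ for the type $\alpha$ of the root.
\item Every other decision leads to the zero sink.
\end{itemize}
In the profile $\pi^0$, all agents always play the announcement $0$.

The system $\G^+$ differs from $\G$ in one respect: Agent $k$ may \emph{quit} at $v_0$, whatever the others do. In the next round the actions of Agents $1$ and $2$ are read as bits, and the play enters a sink. There Agent $k$ has rank $1$. Agent $1$ has rank $1$ if the bits are equal, and Agent $2$ has rank $1$ if they differ. All other ranks are $0$.

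\paragraph{The test.}
The test has the following states, where $\alpha$ is a type. We list the \emph{legal} actions. An agent that is not mentioned has a single legal action, \emph{idle}.
\begin{itemize}
\item $\Duel(a,b)$. Agents $1$ and $2$ each name a bit. The next state is $\Sink(a,0,0)$ if the bits are equal and $\Sink(0,b,0)$ otherwise. We write $\Prize(p)=\Duel(B-t_2(p),\,B-t_1(p))$.
\item $\Node_\alpha$. Agents $1$ and $2$ each choose \emph{go} or \emph{check}, and the next state is
\[
\begin{array}{c|cc}
 & \text{2: go} & \text{2: check}\\\hline
\text{1: go} & \Move_\alpha & \Deal_2\\
\text{1: check} & \Deal_1 & \Query_\alpha
\end{array}
\]
\item $\Deal_i$. Agents $1$ and $2$ each name a number in $\{0,\ldots,H\}$. If both name the same $s\ge1$, the next state is a sink that gives $B-s$ to Agent $i$, $s$ to its partner, and $0$ to the rest. Otherwise it is the zero sink.
\item $\Move_\alpha$. Agent $3$ may name a direction, which leads to $\Node_{\alpha'}$ for the type $\alpha'$ of that child. It may instead name a pattern $p$ with child type $\alpha$, which leads to $\Prize(p)$.
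\item $\Query_\alpha$. Agents $1$ and $2$ each name a variable. If both name $y$, the next state is $\Ask_{\alpha,y}$. Otherwise it is the zero sink.
\item $\Ask_{\alpha,y}$. The owner of $y$ names a bit $b$, which leads to $\Judge_{\alpha,y,b}$.
\item $\Judge_{\alpha,y,b}$. Agent $3$ chooses one of the following.
\begin{itemize}
\item \emph{Pass}, which leads to $\Duel(H+1,H+1)$.
\item \emph{Accuse} a pattern $p$ that has parent type $\alpha$ and whose literal $\lambda$ says $y=b$. This leads to $\Sink(t_1(p),t_2(p),B)$.
\item \emph{Confirm} a pattern $p$ that has child type $\alpha$ and whose conjunction $\kappa$ has no literal contradicting $y=b$. This leads to $\Prize(p)$.
\end{itemize}
\end{itemize}

We cannot simply ignore illegal actions. All actions are observed, so ignored ones would form a channel through which a later quantifier could change the labelling of an earlier one. We use penalty sinks, as in~\cite{RV26}. If illegal actions are played in a state of the test, the offender with the smallest index determines the next state:
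\[
\begin{array}{cccc}
\text{Agent }1 & \text{Agent }2 & \text{a prosecutor} & \text{a defender}\\\hline
\Sink(0,B,0) & \Sink(B,0,0) & \Sink(B,B,0) & \Sink(B,B,B).
\end{array}
\]
Sinks do not count as states of the test.

Only the sinks and duels used above are included. There are then $O(|X|+H)$ states and actions, so for fixed $k$ the full table has polynomial size. For a succinct instance, states, actions and ranks have polynomially many bits, and transitions are computable in polynomial time with the help of the pattern circuit. We give each named action exactly one binary code, and treat unused state codes as zero sinks.

\subsection{Correctness of the Test}\label{test}

In this and the next subsection, ``a strategy of an owner'' means a strategy of an Agent $i\ge4$ that announces $i$ at $v_0$. For every node $u$ of the binary tree, exactly one history enters the test and walks to $u$. We denote it by $\Node(u)$. It has unique extensions $\Move(u)$, $\Query(u)$ and $\Ask(u,y)$ to the corresponding states at $u$.

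A strategy of the owner of $X_j$ \emph{defines} a labelling of $X_j$: the value of $y$ at $u$ is the bit named after $\Ask(u,y)$, or $0$ if the action there is illegal. A strategy is \emph{clean} if it plays only legal actions in the test. Every labelling is defined by some clean strategy.

Fix strategies of all owners. We say that \emph{the testers succeed} if they have strategies that announce $3$, give Agent $3$ a positive payoff, and make the profile self-enforcing for $[3]$. Such a play ends in an accusation or in $\Sink(B,B,B)$. In either case all three testers get more than $k$.

\begin{lem}\label{testlemma}
Consider the labelling defined by the strategies of the owners.
{\bf (1)} If a pattern occurs and the prosecutors among the owners are clean, then the testers succeed.
{\bf (2)} If the defenders are clean and the testers succeed, then a pattern occurs.
\end{lem}

The idea is that an accusation at $u$ opens two side deals for Agents $1$ and $2$. Agent $3$ can spoil both only by offering each of them more at a child of $u$, and it can afford both offers only if the pattern really occurs.

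\begin{proof}
Values and stability refer to $C=\{1,2\}$. Suppose for the moment that Agents $3,\ldots,k$ act legally after every $C$-consistent history in the test. Then a member of $C$ that alone acts illegally gets $0$, and its partner gets $B$. The values of $\Duel(a,b)$ are therefore $(a,b)$. Both values of $\Deal_i$ are $0$, because the partner can name $0$. It follows that
\begin{quote}
$(*)$ both temptations are $0$ at the step $d^3$, at a step (go, go), at a step in which both agents name the same number or variable, and at a step in which both are idle. They are also $0$ at a step (check, check).
\end{quote}

(1) Suppose first that an owner acts illegally after some $[3]$-consistent history in the test. The offender is a defender, so the testers can reach $\Sink(B,B,B)$. None of them can improve on this, and they succeed. We may thus assume that the owners act legally on all such histories.

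Let $p$ occur at $u$ and its child $u'$, and let $y_0$ be the variable of its literal $\lambda$. Agent $3$ uses the following clean strategy. It walks to $u'$, and at $\Move(u')$ it takes $\Prize(p)$. It confirms $p$ after every query at $u'$, accuses $p$ after the query $y_0$ at $u$, and passes after all other queries. These choices are legal on consistent histories because $p$ occurs.

Consider the play that walks to $u$ and queries $y_0$. Its payoffs for the testers are $(t_1(p),t_2(p),B)$, and it is stable by $(*)$. By Lemma~\ref{stable}, Agents $1$ and $2$ have strategies that generate it and that neither of them blocks alone. Agent $3$ has the top rank, so it belongs to no blocking coalition. It remains to show that no stable play gives both agents more than $(t_1(p),t_2(p))$.

Such a play would have to end in a deal. Every other outcome available to $C$ is either the same accusation or gives one of them $0$. By symmetry, let it be $\Deal_1$ at a node $z$, with a number $s$ such that $t_2(p)<s\le H$. The step at $\Node(z)$ is (check, go).
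\begin{itemize}
\item If $z\ne u$, Agent $2$ can switch to check and match whichever variable Agent $1$ names. Agent $3$ then passes or confirms. The temptation of Agent $2$ is thus at least $H+1>s$.
\item If $z=u$, Agent $1$ can switch to go. At $u'$ it copies the choice of Agent $2$, and also its variable if there is a query. Either way it reaches $\Prize(p)$. The temptation of Agent $1$ is thus at least $B-t_2(p)>B-s$.
\end{itemize}
In both cases the play is not stable, so the testers succeed.

(2) Fix a profile with which the testers succeed. The defenders are clean, so its play ends in the accusation of some pattern $p$ at some node $u$. Then $u$ has the parent type of $p$ and satisfies its literal $\lambda$, whose variable we call $y_0$. Agents $3,\ldots,k$ act legally after every $C$-consistent history in the test, since otherwise $C$ would block by reaching $\Sink(B,B,0)$.

Consider the play that walks to $u$ and concludes $\Deal_1$ there with $s=t_2(p)+1$. It gives both members of $C$ more than the accusation does, so it is not stable. By $(*)$, the failure is at the step (check, go) at $\Node(u)$. The temptation of Agent $2$ there is $\val_2(\Query(u))$. This is at most $t_2(p)<s$, because Agent $1$ can name $y_0$. Hence the temptation of Agent $1$, which is $\val_1(\Move(u))$, exceeds $B-s$. The same argument applies to $\Deal_2$. Call a history $h$ \emph{rich} if
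\[
\val_1(h)\ge B-t_2(p)\quad\text{and}\quad\val_2(h)\ge B-t_1(p).
\]
We have shown that $\Move(u)$ is rich.

Both bounds exceed $2H$, so neither a pass nor an accusation is rich. The state $\Prize(p')$ is rich only for $p'=p$, because the pairs $(t_1,t_2)$ are incomparable. By~\eqref{minmax}, wherever Agents $1$ and $2$ are idle, richness passes to the legal successor.

At $\Move(u)$, Agent $3$ cannot take $\Prize(p)$, because the child type of $p$ is not the type of $u$. It therefore moves to a child $u'$, and $\Node(u')$ is rich. Apply~\eqref{minmax} there with the partner playing check. Since deals have value $0$, the history $\Query(u')$ is rich. Apply~\eqref{minmax} again with the partner naming $y$. This shows that $\Ask(u',y)$ is rich for \emph{every} variable $y$. So Agent $3$ confirms $p$ after every query at $u'$. These confirmations are legal, so $u'$ has the child type of $p$ and satisfies $\kappa$. Hence $p$ occurs.
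\end{proof}

\subsection{The Chain of Coalitions}\label{chain}

We mirror the formulas $\Phi_j$ by statements about the strategies of the owners:
\[
\Theta_0=\text{``the testers succeed''},\qquad\Theta_j=\exists\pi_{j+3}\,\neg\Theta_{j-1}.
\]
Thus $\Theta_j$ depends only on $\pi_{j+4},\ldots,\pi_k$.

\begin{lem}\label{chainlemma}
Let $4\le i\le k$, and let $\pi$ be a profile of $\G$ or $\G^+$ whose first decision is $d^i$. Then $\pi$ is self-enforcing for $[i]$ iff $\pi_i,\ldots,\pi_k$ satisfy $\neg\Theta_{i-4}$.
\end{lem}

\begin{proof}
Let $C\subsetneq[i]$, and let $\pi'$ be a $C$-deviation from which all members of $C$ gain. Agent $i$ already has rank $B$, so $C\subseteq[i-1]$. In particular, Agent $k$ does not quit, and $\pi'$ starts with some $d^{i'}$ with $i'\ne i$. Agent $i$ still announces $i$, so $i'<i$. All agents below $i$ have then changed their announcements, and so $C=[i-1]$. Agent $i-1$ would get $0$ if $i'<i-1$, and so $i'=i-1$.

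If $i=4$, a $[3]$-deviation that starts with $d^3$ is profitable for all testers iff it gives Agent $3$ a positive payoff. Hence $[3]$ blocks $\pi$ iff $\Theta_0$ holds.

If $i\ge5$, every member of $[i-1]$ prefers $Z_{i-1}$ to $Z_i$. Hence $[i-1]$ blocks $\pi$ iff it has a deviation that starts with $d^{i-1}$ and is self-enforcing for $[i-1]$. By induction this means $\exists\pi_{i-1}\neg\Theta_{i-5}$, which is $\Theta_{i-4}$.
\end{proof}

\begin{lem}\label{transfer}
$\Theta_q$ holds iff $\Phi_q$ holds. Moreover, a strategy $\pi_k$ that witnesses $\Theta_q$ defines a labelling that witnesses $\Phi_q$.
\end{lem}

\begin{proof}
The sentence $\Phi_q$ describes a game of $q$ moves, in which labellings of $X_q,\ldots,X_1$ are chosen in turn. The prosecution chooses the even blocks and wins if a pattern occurs. The defense chooses the odd blocks and wins otherwise. The sentence says that the side that moves first wins. Likewise, $\Theta_q$ describes the game in which strategies are chosen, and the prosecution wins if the testers succeed.

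The winner of the first game also wins the second. It reads each strategy of the other side as the labelling that it defines, and answers with a clean strategy that defines its own winning move. By Lemma~\ref{testlemma} it wins. This proves the equivalence. The same argument applies after the first move. So if the labelling defined by $\pi_k$ loses the first game, then $\pi_k$ loses the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{reduction} for $k\ge4$]
Call a profile \emph{good} if it is self-enforcing for $\Omega$ and its play ends in $Z_k$. By Lemmas~\ref{chainlemma} and~\ref{transfer}, a good profile exists, in either system, iff $\Phi_q$ holds.

In $\G^+$, a profile that is self-enforcing for $\Omega$ is a Nash equilibrium. Agent $k$ does not quit in it, since Agent $1$ or Agent $2$ would then gain by changing its bit. Agent $k$ gets a positive payoff, since it would otherwise gain by quitting. So the profile is good. By Observation~\ref{maximal}, (1) and (2) are equivalent.

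In $\G$, the profile $\pi^0$ leads to the zero sink, and no proper coalition can change this. So $\pi^0$ fails to be a CPNE iff $\Omega$ blocks it. This happens iff some profile that is self-enforcing for $\Omega$ gives every agent a positive payoff, that is, iff a good profile exists. Hence (1) and (3) are equivalent.
\end{proof}

\subsection{The Reduction for Three Agents}\label{three}

It remains to prove Lemma~\ref{reduction} for $k=3$. We keep the initial state and the option to quit, but $d^3$ now leads to a simpler test for a CNF formula. Agent $1$ names a row and Agent $2$ names a column. Each name is $0$, a variable $y$, or a clause $K$. In some cells Agent $3$ then chooses between two sinks, with its action read as a bit. All other actions are ignored.
\begin{itemize}
\item The cell $(0,0)$ leads to $\Sink(1,1,2)$, and the cell $(K,K)$ leads to $\Sink(2,2,0)$.
\item At $(y,y)$, Agent $3$ sets $y$ true, giving $\Sink(0,3,0)$, or false, giving $\Sink(3,0,0)$.
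\item At $(y,K)$ with $y\in K$, it chooses the zero sink or \emph{activates} the cell, giving $\Sink(3,2,0)$.
\item At $(K,y)$ with $\neg y\in K$, it chooses the zero sink or activates the cell, giving $\Sink(2,3,0)$.
\item All other cells, including those with invalid names, lead to the zero sink.
\end{itemize}

A strategy of Agent $3$ that announces $3$ fixes a bimatrix game between Agents $1$ and $2$. Consider a profile that ends in $\Sink(1,1,2)$. Agent $3$ has its top rank there, and neither of the others gains alone. So the profile is self-enforcing for $\Omega$ iff the bimatrix game has no pure equilibrium in which both payoffs are at least $2$.

The candidates are the cells $(K,K)$ and the activated cells. The cell $(K,K)$ fails to be an equilibrium iff the cell of some literal of $K$ is activated. An activated cell $(y,K)$ fails to be one iff $y$ is set true. An activated cell $(K,y)$ fails to be one iff $y$ is set false. Agent $3$ can therefore eliminate all candidates iff the formula is satisfiable. The last two paragraphs of the proof for $k\ge4$ now apply, with $\Sink(1,1,2)$ in place of $Z_k$.\qed

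\subsection{Memory and Unboundedly Many Agents}\label{last}

Finally, we prove the theorems stated in Sections~\ref{realdiscussion} and~\ref{verdiscussion}.

\begin{proof}[Proof of Theorem~\ref{memory}]
For the upper bound, apply Lemma~\ref{completion} to $C=\Omega$ and the payoff of a CPNE, after unfolding if necessary. Any profile with that payoff that is self-enforcing for $\Omega$ is again a CPNE.

For the lower bound, let $q=k-3$. Apply Section~\ref{qpsection} to a deterministic machine that counts in binary on the whole tape between its borders and then accepts. It passes through at least $2^{T-3}$ distinct configurations before $\acc$ appears. The resulting system $\G^+$ has a CPNE. Every CPNE is good, so by Lemmas~\ref{chainlemma} and~\ref{transfer} its strategy $\pi_k$ defines a witness for $\Phi_q$. This labelling lists all of these configurations along the leftmost branch, so it has at least $2^{T-3}$ distinct labelled subtrees.

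The decisions that lead from $\Node(u)$ to $\Ask(uz,y)$ depend only on $z$ and $y$. The state of a transducer for $\pi_k$ after $\Node(u)$ thus determines the labelled subtree at $u$. So the transducer has at least $2^{T-3}$ states. With $w=n+3$ we get an explicit system of size $\poly(n)$, and $2^{T-3}\ge\exp_q(n)$. With $w=2^n+3$ we get a circuit-based system of size $\poly(n)$, and $2^{T-3}\ge\exp_{q+1}(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tower}]
The constructions of Section~\ref{automata} remain correct when $k$ varies. The initial automata have at most exponentially many states. Each of the $k$ inductive steps uses complementation, intersections of at most $2^k$ automata, and unions of at most $(L+1)^k$ automata. It therefore costs a bounded number of exponentials. With or without unfolding, the total time is $\exp_{O(k)}(N)$, so the problems are in TOWER.

For hardness, let a deterministic machine $M$ run in time $\exp_{e(n)}(1)$, with $e$ elementary. On an input $x$ of length $n$, take $q=e(n)+2$, $w=n+2$ and $k=q+3$. The sentence of Section~\ref{qpsection} is assembled from $2^{O(q)}$ copies of finitely many simple properties that do not depend on $q$. The instance of $\QP_q$ is thus computable in time elementary in $n$. So are the tables of $\G$ and $\G^+$, which have $(|X|+H)^{O(k)}$ rows, and circuits for these systems. The equivalences of Lemma~\ref{reduction} hold for every $k$, and TOWER is closed under complement. All four problems are therefore TOWER-hard.
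\end{proof}

\section{Conclusion and Future Work}

Strategic interaction can dominate the complexity of equilibrium analysis, even when information is perfect, transitions are listed in full, and payoffs depend only on the sink that is reached. For coalition-proof equilibria in pure strategies with ranked goals, every agent after the fourth adds one exponential, both to the time needed for the analysis and to the memory needed by the agents. From four agents on, the circuit-based model adds exactly one more.

Our lower bounds use simultaneous moves and a number of ranks that grows with the input. Each feature suggests a direction for future work. The first is to find the exact hierarchy for turn-based systems. The test of Section~\ref{construction} relies on Agents $1$ and $2$ acting at the same time, and we do not know whether concurrency is itself worth one level. The second is to determine the complexity as a function of both the number of agents and the number of ranks. Each nested deviation raises the payoffs of its members, so few ranks limit the depth of the recursion. Finding the exact trade-off would identify the systems in which coalition-proofness can be checked in practice.

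\begin{thebibliography}{MMPV14}

\bibitem[Aum59]{Aum59} R.~J. Aumann. Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}. Princeton University Press, 1959.

\bibitem[BBG$^+$20]{BBG20} T.~Brihaye, V.~Bruy\`ere, A.~Goeminne, J.-F. Raskin, and M.~van~den Bogaard. The complexity of subgame perfect equilibria in quantitative reachability games. \emph{Logical Methods in Computer Science}, 16(4), 2020.

\bibitem[BPW87]{BPW87} B.~D. Bernheim, B.~Peleg, and M.~D. Whinston. Coalition-proof Nash equilibria I. Concepts. \emph{Journal of Economic Theory}, 42(1):1--12, 1987.

\bibitem[CKS81]{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1):114--133, 1981.

\bibitem[GKK$^+$23]{GKK23} J.~Gutierrez, S.~Kowara, S.~Kraus, T.~Steeples, and M.~Wooldridge. Cooperative concurrent games. \emph{Artificial Intelligence}, 314, 2023. arXiv:2301.06157.

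\bibitem[LM14]{LM14} F.~Laroussinie and N.~Markey. Quantified CTL: expressiveness and complexity. \emph{Logical Methods in Computer Science}, 10(4), 2014.

\bibitem[LM15]{LM15} F.~Laroussinie and N.~Markey. Augmenting ATL with strategy contexts. \emph{Information and Computation}, 245:98--123, 2015.

\bibitem[MMPV14]{MMPV14} F.~Mogavero, A.~Murano, G.~Perelli, and M.~Y. Vardi. Reasoning about strategies: on the model-checking problem. \emph{ACM Transactions on Computational Logic}, 15(4), 2014.

\bibitem[Pit07]{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem[PP06]{PP06} N.~Piterman and A.~Pnueli. Faster solutions of Rabin and Streett games. In \emph{LICS}, 2006.

\bibitem[PR79]{PR79} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. In \emph{FOCS}, 1979.

\bibitem[PR90]{PR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. In \emph{FOCS}, 1990.

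\bibitem[PY86]{PY86} C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3):181--185, 1986.

\bibitem[Rab69]{Rab69} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Transactions of the American Mathematical Society}, 141:1--35, 1969.

\bibitem[RV26]{RV26} S.~Rajasekaran and M.~Y. Vardi. Modeling concurrent multi-agent systems. arXiv preprint, February 2026.

\bibitem[Sch16]{Sch16} S.~Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Transactions on Computation Theory}, 8(1), 2016.

\bibitem[Sto74]{Sto74} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem[SVW87]{SVW87} A.~P. Sistla, M.~Y. Vardi, and P.~Wolper. The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoretical Computer Science}, 49:217--237, 1987.

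\bibitem[TW68]{TW68} J.~W. Thatcher and J.~B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. \emph{Mathematical Systems Theory}, 2(1):57--81, 1968.

\bibitem[UW11]{UW11} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in limit-average games. In \emph{CONCUR}, 2011. arXiv:1109.6220.

\bibitem[WGH$^+$16]{WGH16} M.~Wooldridge, J.~Gutierrez, P.~Harrenstein, E.~Marchioni, G.~Perelli, and A.~Toumi. Rational verification: from model checking to equilibrium checking. In \emph{AAAI}, 2016.

\bibitem[Zie98]{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science}, 200:135--183, 1998.

\end{thebibliography}

\end{document}
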